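\documentclass[runningheads]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\NAND}{\mathrm{NAND}}
\newcommand{\ONE}{\mathrm{ONE}}

\begin{document}
\title{Complexity of Public Goods Games on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a public goods game on a graph, every node decides whether to produce a good, and a common pattern $T:\mathbb{N}\to\{0,1\}$ gives its best response to each number of producing neighbors. Gilboa and Nisan proved that deciding the existence of a non-trivial pure Nash equilibrium is NP-complete for the pattern $0,1,0,0,\dots$, and Gilboa extended this to all non-monotone patterns with finitely many $1$'s. We determine the complexity on \emph{planar} graphs for every fixed polynomial-time computable pattern, including those with infinitely many $1$'s. The problem is solvable in polynomial time if $T$ is monotone, is alternating, or begins with six $0$'s. For every other pattern it is NP-complete, even on planar graphs whose degree is bounded by a constant depending on $T$. The same classification holds on every fixed surface. On planar graphs with $n$ nodes we solve the problem in time $2^{O(\sqrt n)}$, and for each hard pattern we rule out time $2^{o(\sqrt n)}$ under the Exponential Time Hypothesis.
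\end{abstract}

\section{Introduction}

Many goods are paid for by one agent and enjoyed by those around her. Bramoull\'e and Kranton \cite{BK} modeled such goods by a graph that records who benefits from whose effort. Often this graph comes from a map: a town that cuts its emissions helps the towns on its border, and a farmer who controls pests helps the adjoining farms. These graphs are planar, so it is natural to ask whether the computational hardness known for arbitrary networks applies to them.

We work in the binary, strict and fully homogeneous model. Each node of an undirected graph either produces the good (plays $1$) or does not (plays $0$). All nodes have the same preferences, which depend on the others only through the number of producing neighbors, and no node is ever indifferent. The game is then described by a pattern $T:\mathbb{N}\to\{0,1\}$, where $T[k]$ is the best response to $k$ producing neighbors.\footnote{Here $0\in\mathbb{N}$. We assume throughout that $T[k]$ can be computed in time polynomial in $k$. The hardness proofs do not use this assumption.}

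\medskip\noindent
{\bf The equilibrium problem:} Fix $T$. Given a graph $G=(V,E)$, decide whether some $s\in\{0,1\}^V$ other than the zero vector satisfies $s_v=T[\sum_{w\in N(v)}s_w]$ for all $v\in V$.
\medskip

Papadimitriou and Peng \cite{PP} classified the patterns for a directed version of this problem, and asked about undirected graphs. There the problem is easy for monotone patterns \cite{BK,GN,KS} and for the two alternating patterns \cite{PP}. Hardness was known for games that allow indifference or different preferences \cite{MD,YW}. The main theorem of Gilboa and Nisan \cite{GN} gave the first hard pattern in the present model, the Single-Neighbor pattern $0,1,0,0,\dots$, from which they derived several hard families. Klimm and Stahlberg \cite{KS} added further families. Gilboa \cite{G} proved NP-completeness, under Turing reductions, for every non-monotone pattern with finitely many $1$'s, and left the classification of infinite patterns open. Equilibria are also the $(\sigma,\rho)$-dominating sets of Telle \cite{Telle}, with $\sigma=T^{-1}(1)$ and $\rho=T^{-1}(0)$. Golovach and Kratochv\'il \cite{GK} classified such problems on degenerate graphs when $\sigma$ and $\rho$ are both finite, which never happens here.

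The classification in \cite{GN,G} concerns unrestricted graphs, and its reductions do not preserve planarity. The clause gadget of \cite{GN} already contains $K_{3,3}$, and later steps replicate nodes or attach large cliques. Nor can these reductions all be made planar, unless P${}={}$NP, since infinitely many of the hard patterns become easy in the plane. Our main result says exactly which patterns are hard there.

\medskip\noindent
{\bf Theorem A:} Fix a polynomial-time computable pattern $T$ and a surface. If $T$ is monotone, or alternating, or satisfies $T[0]=\dots=T[5]=0$, then the equilibrium problem on graphs embeddable in the surface is solvable in polynomial time. Otherwise it is NP-complete under many-one reductions, even on planar graphs whose maximum degree is bounded by a constant depending on $T$.
\medskip

In particular, the theorem of Gilboa and Nisan holds on planar graphs. Our reductions from planar 3SAT have linear size, which lets us determine the running time as well.

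\medskip\noindent
{\bf Theorem B:} For every polynomial-time computable pattern, the equilibrium problem on planar graphs with $n$ nodes is solvable in time $2^{O(\sqrt n)}$. For each hard pattern of Theorem A, it is not solvable in time $2^{o(\sqrt n)}$ on these graphs unless the Exponential Time Hypothesis (ETH) fails.
\medskip

Two difficulties shape the proofs. First, we have no control over the tail of an infinite pattern, so a node cannot in general be switched off by giving it many producing neighbors. Second, when $T[0]=0$, a single gadget that can produce on its own makes the instance positive. Production anywhere must therefore start the whole construction, and this signal has to cross the wires of a planar formula. We leave two questions open.

\medskip\noindent
{\bf Open Problem 1:} Classify the patterns on bipartite planar graphs.

\medskip\noindent
{\bf Open Problem 2:} Classify the patterns that begin with six $0$'s on minor-closed classes of unbounded genus, such as apex graphs.
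\medskip

\begin{table}[h!]
\centering
\begin{tabular}{|c|l|c|}
\hline
\textbf{Category} & \textbf{Pattern} & \textbf{Reference}\\
\hline
PTIME & monotone & \cite{BK,GN,KS}\\
 & alternating & \cite{PP}\\
 & $0,0,0,0,0,0,?,?,\dots$ & Theorem \ref{thm:six}\\
\hline
NPC & $0,1,0,?,?,\dots$ & Theorem \ref{thm:sn}\\
(unless monotone & $1,?,?,\dots$ & Theorem \ref{thm:nonflat}\\
or alternating) & $0,1,1,?,?,\dots$ & Theorem \ref{thm:011}\\
 & first $1$ at index $2$, $3$, $4$ or $5$ & Theorem \ref{thm:mid}\\
\hline
\end{tabular}
\smallskip
\caption{The classification in the plane and on any fixed surface.}
\label{tab}
\end{table}

Section \ref{sec:model} sets up the notation. Section \ref{sec:sn} treats the Single-Neighbor pattern and develops the tools for the later reductions. Section \ref{sec:alg} contains the algorithms. Section \ref{sec:more} covers the remaining hard patterns and derives Theorems A and B. Table \ref{tab} lists the cases.

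\section{Model and Notation}\label{sec:model}

We follow the terminology of \cite{GN}. Games are played on finite simple graphs. Given an assignment of $0$'s and $1$'s to the nodes, we use the same letter for a node and for its value. A \emph{supporting neighbor} of a node is a neighbor that plays $1$.

\begin{definition}
A node with $k$ supporting neighbors plays its \emph{best response} if its value is $T[k]$. An assignment in which all nodes do so is a \emph{pure Nash equilibrium} (PNE). It is \emph{non-trivial} (an NTPNE) if some node plays $1$. NTPNE($T$) is the problem of deciding whether a given graph has an NTPNE.
\end{definition}

\begin{definition}
A pattern $T$ is \emph{monotone} if it is non-decreasing or non-increasing, \emph{alternating} if $T[k+1]\ne T[k]$ for all $k$, and \emph{flat} if $T[0]=0$. Its \emph{threshold} is the least $t$ with $T[t]=1$, or $\infty$ if there is none. A \emph{window} of $T$ is a block of consecutive entries.
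\end{definition}

The \emph{incidence graph} of a formula, or of a system of constraints, joins each clause or constraint to the variables in it. We call the formula or system \emph{planar} if this graph is planar. Lichtenstein \cite{L} showed that a 3-CNF formula with $m$ clauses can be turned, in polynomial time, into an equisatisfiable planar one with $O(m^2)$ clauses. Under ETH, 3SAT cannot be solved in time $2^{o(m)}$ \cite{IPZ}. Thus planar 3SAT is NP-complete, and under ETH it cannot be solved in time $2^{o(\sqrt m)}$.

We assume that every clause has exactly three literals, where a repeated literal gives parallel edges. We also assume that the incidence graph is connected, since two components containing variables $x$ and $y$ can be joined by a clause $x\vee y\vee w$ with a fresh variable $w$.

\begin{definition}
A pattern $T$ is \emph{planar-hard} if a polynomial-time algorithm maps each planar 3-CNF formula with $m$ clauses to a planar graph, with $O(m)$ nodes and maximum degree $O(1)$, that has an NTPNE iff the formula is satisfiable. The constants may depend on $T$.
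\end{definition}

\section{Hardness of the Single-Neighbor Pattern in the Plane}\label{sec:sn}

In this section we prove the planar version of the main theorem of \cite{GN}. The proof covers every pattern with the same first three entries, except the alternating one.

\begin{theorem}\label{thm:sn}
Every non-alternating pattern that begins with $0,1,0$ is planar-hard. In particular, the Single-Neighbor pattern is planar-hard.
\end{theorem}

We first explain the idea. For a flat pattern the zero assignment is always a PNE, so it is natural to reduce from a problem that always has the zero solution and asks for another one. We use a variable $p$ as a power switch, and encode a truth value by two variables whose sum is $p$. When $p=0$ everything vanishes, and when $p=1$ the two variables are a literal and its negation. A single $p$ cannot be wired to all parts of a planar formula. We therefore put one copy of $p$ in every face, and let the wires themselves force adjacent copies to agree.

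A \emph{sum system} is a list of equations $x=y+z$, each on three distinct variables. The variables range over $\{0,1\}$, and addition is over the integers.

\begin{lemma}\label{lem:sum}
From a planar 3-CNF formula $\varphi$ with $m$ clauses one can construct in polynomial time a planar sum system with $O(m)$ equations, at most five occurrences of each variable, and a distinguished variable $p$, such that:
\begin{enumerate}
\item the only solution with $p=0$ is the zero solution;
\item a solution with $p=1$ exists iff $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the incidence graph of $\varphi$ in the plane. Keep the variables of $\varphi$, and add a variable $p_f$ for each face $f$. Let $e$ be an edge, representing an occurrence of $x$, and let $f,f'$ be the faces on its two sides (possibly $f=f'$). Using new variables indexed by $e$, write
\[p_f=x+\bar x_e,\qquad p_{f'}=x+\bar x_e.\]
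If the occurrence is negative, let $\ell_e$ denote $\bar x_e$. If it is positive, let $\ell_e$ be a new variable and write $p_f=\bar x_e+\ell_e$. In both cases write $\ell_e=a_e+b_e$. For a clause $C$ with edges $e_1,e_2,e_3$, choose a face $f$ incident with $e_3$ and write
\[s_C=a_{e_1}+a_{e_2},\qquad p_f=s_C+a_{e_3}.\]

To draw the system, place the first two equations of $e$ side by side between $x$ and $\bar x_e$, each next to its own face. The other equations of $e$ form a path along $e$ that ends at $a_e$, with $b_e$ pendant. The equations of $C$ form a tree joining $a_{e_1},a_{e_2},a_{e_3}$, in which the second equation lies on the continuation of $e_3$. Every equation containing $p_f$ now lies on the boundary of $f$, so $p_f$ can be placed inside $f$ without crossings.

Since the dual graph is connected, all $p_f$ are equal in any solution. Let $p$ be one of them. Every variable is at most $p$, which gives the first claim. If $p=1$, then $\ell_e$ is the value of the literal at $e$, we have $a_e\le\ell_e$, and every clause has exactly one edge with $a_e=1$. So $\varphi$ is satisfied. Conversely, a satisfying assignment and a choice of one true literal in each clause give a solution with $p=1$.

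Finally, give each occurrence of a variable its own copy, and arrange the copies along a path in the cyclic order of the occurrences. Join consecutive copies $x',x''$ by $x'=x''+c$ and $x''=x'+d$, with new variables $c,d$. These equations say exactly that $x'=x''$ and $c=d=0$. Planarity is preserved, and no variable occurs more than five times.
\end{proof}

We next describe how constraints are turned into graphs. A \emph{gadget} is a plane graph with one, two or three pairwise non-adjacent \emph{terminals} on its outer face. It is attached to a graph by identifying the terminals with distinct existing nodes, and its other nodes receive no further neighbors. A \emph{state} of a gadget is an assignment to all its nodes in which every non-terminal plays its best response.

\begin{definition}
An \emph{$(\alpha,\beta)$-Shift Gadget} has one terminal $v$, and has a state for each value of $v$. In every state, $v$ has exactly $\alpha$ supporting neighbors if $v=0$, and exactly $\beta$ if $v=1$. A node with such a gadget attached is an \emph{$(\alpha,\beta)$-node}. It is \emph{free} if $T[\alpha]=0$ and $T[\beta]=1$.
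\end{definition}

Shifts attached to the same node add up. An $(\alpha,\beta)$-node with $k$ other supporting neighbors can play $0$ iff $T[\alpha+k]=0$, and can play $1$ iff $T[\beta+k]=1$.

\begin{definition}
A gadget \emph{enforces} a relation $R$ if the tuples of terminal values in its states are exactly those of $R$, and no terminal has a supporting neighbor in any state. A \emph{Zero Gadget} has one terminal $v$ and enforces $v=0$.
\end{definition}

The requirement that terminals receive no support is the safety property of \cite{KS}. It allows gadgets to be combined.

\begin{lemma}\label{lem:comp}
Suppose that $T$ admits a free node, and consider a planar system of constraints, each enforced by a gadget. Replace the variables by free nodes and the constraints by their gadgets. The resulting graph is planar, and the restrictions of its PNEs to the variables are exactly the solutions of the system. If up to three variables on the outer face are instead left as terminals, we obtain a gadget enforcing the projection of the solutions onto them.
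\end{lemma}

\begin{proof}
A gadget has at most three terminals, so it or its mirror image fits the cyclic order of the edges at its constraint. The constraint gadgets all have states iff all constraints hold. They give no support to the variables, so each free node plays its best response with either value.
\end{proof}

Suppose that a Zero Gadget exists. Attach it to an $(\alpha,0)$-node, and make this node adjacent to terminals $x_1,\dots,x_k$, where $k\le3$. The node must play $0$, so this \emph{Test Gadget} enforces
\begin{equation}\label{eq:test}
T[\alpha+x_1+\dots+x_k]=0.
\end{equation}

For the rest of the section, $T$ is non-alternating and begins with $0,1,0$. A leaf copies the value of its neighbor. Hence $\beta$ leaves form a $(0,\beta)$-Shift Gadget, and a node with one leaf is free. A \emph{Link} between two nodes is a new node adjacent to just these two. It plays $1$ iff their values differ. We call a gadget \emph{quiet} if its only state with all terminals $0$ is the zero assignment. There are two kinds of patterns to consider.

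\medskip\noindent
\textbf{Case 1:} There is a $k$ with $T[k]=1$ and $T[k+2]=0$. The Single-Neighbor pattern is of this kind, with $k=1$.

\noindent
\textbf{Case 2:} There is no such $k$. Then all odd entries are $1$, and the indices of the zeros form an initial segment of the even numbers. As $T$ is not alternating, its zeros are exactly at $0,2,\dots,2j$ for some $j\ge1$.

\begin{lemma}\label{lem:zero}
There is a quiet Zero Gadget.
\end{lemma}

\begin{proof}
In Case 1, join the terminal $v$ to a $(0,2)$-node $w$ by $k$ Links. If $(v,w)$ is $(0,1)$, $(1,0)$ or $(1,1)$, then $w$ has $k+2$, $k$ or $2$ supporting neighbors respectively, and does not play its best response. So $v=w=0$, and the only state is the zero assignment.

In Case 2, take a node $w$ adjacent to $v$, and two adjacent nodes $a,b$, where $a$ has one leaf. Join $w$ to each of $a$ and $b$ by $2j+1$ Links. If $w\ne a$, then whichever of them plays $0$ has at least $2j+1$ supporting neighbors, which is impossible. The same holds for $w$ and $b$. So $w=a=b$, and all Links play $0$. If $a=1$, then $a$ has exactly two supporting neighbors, $b$ and its leaf, contradicting $T[2]=0$. Thus all non-terminals play $0$, and $w$ plays its best response iff $v=0$.
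\end{proof}

Consequently, the Test Gadgets with $\alpha=0$ exist and are quiet. The one with two terminals enforces equality, like the Copy Node of \cite{GN}, and we call it the \emph{Copy Gadget}. Write $\NAND(x,y)$ for the constraint $x+y\le1$.

\begin{lemma}\label{lem:nand}
There is a quiet gadget enforcing $\NAND(x,y)$.
\end{lemma}

\begin{proof}
In Case 1, take a cycle $x_1,y_1,x_2,y_2$ of $(0,k)$-nodes. Put Copy Gadgets on the pairs $(x,x_1)$, $(x_1,x_2)$, $(y,y_1)$ and $(y_1,y_2)$. Draw the second of these inside the cycle, and the fourth outside it, passing around $x_2$. Then $x_1$ and $y_1$ stay on the outer face, and so can $x$ and $y$. In every state $x_1=x_2=x$ and $y_1=y_2=y$. If $x=y=0$, the zero assignment is the only state. If $x\ne y$, the cycle nodes playing $1$ have $k$ supporting neighbors and those playing $0$ have two, so a state exists. If $x=y=1$, the cycle nodes have $k+2$ supporting neighbors, so there is no state.

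In Case 2, take a node $w$ with a Zero Gadget, adjacent to $2+2j$ nodes that have one leaf each. Tie two of these nodes to $x$, and the other $2j$ to $y$, by Copy Gadgets. Since $w=0$, these nodes can take either value, and a state exists iff $T[2x+2jy]=0$. This fails exactly when $x=y=1$. If $x=y=0$, all nodes play $0$.

In both cases the terminals meet only Copy Gadgets, so they get no support.
\end{proof}

\begin{proof}\textit{(Theorem \ref{thm:sn})}
Take the system of Lemma \ref{lem:sum}. Replace each equation $x=y+z$ by $\NAND(y,z)$ and $T[x+y+z]=0$, drawing the former alongside the latter. Given $y+z\le1$, the second constraint says that $x+(y+z)\in\{0,2\}$, that is, $x=y+z$. Apply Lemma \ref{lem:comp}, using nodes with one leaf for the variables. The graph is planar, and has $O(m)$ nodes and bounded degree. All gadgets are quiet, so a PNE is non-trivial iff some variable is $1$. By Lemma \ref{lem:sum}, an NTPNE exists iff the formula is satisfiable.
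\end{proof}

\section{Algorithms for Embedded Graphs}\label{sec:alg}

We begin by recalling why monotone and alternating patterns are easy on all graphs. The all-zero pattern has no NTPNE. For a non-decreasing pattern with finite threshold $t$, consider the \emph{$t$-core}, the largest induced subgraph of minimum degree at least $t$. Its nodes are the producers of a PNE, and they include the producers of every PNE. So an NTPNE exists iff the $t$-core is non-empty. A non-increasing pattern with $T[0]=1$ always has a PNE \cite{KS}, which is necessarily non-trivial. For an alternating pattern, the PNEs are the solutions of a linear system over $GF(2)$ \cite{PP}.

On a surface there is one more easy class. It includes infinitely many patterns that are NP-complete on general graphs by \cite[Theorem 4]{GN}.

\begin{theorem}\label{thm:six}
If the threshold of $T$ is at least $6$, then NTPNE($T$) is solvable in time $2^{O(\gamma)}n^{O(1)}$ on graphs with $n$ nodes and Euler genus at most $\gamma$.
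\end{theorem}

\begin{proof}
We use two standard facts \cite{MT}. A graph with $N\ge3$ nodes and Euler genus at most $\gamma$ has at most $3N-6+3\gamma$ edges, and Euler genus is additive over connected components.

Let $K$ be the $6$-core of the input, and let $S$ be the set of producers in a PNE. Every node of $S$ has at least six neighbors in $S$, so $S\subseteq V(K)$. If $K$ is empty, as it is for planar inputs, we answer no. Otherwise
\[\sum_{v\in V(K)}(\deg_K v-6)\le6\gamma,\]
and all terms are non-negative. Let $H$ be the set of nodes with $\deg_K v\ge7$. Then $|H|\le6\gamma$, and the degrees of the nodes of $H$ in $K$ sum to at most $42\gamma$. Hence at most $42\gamma$ components of $K-H$ have a neighbor in $H$. Any other component of $K-H$ is a $6$-regular component of $K$ and is not planar, so there are at most $\gamma$ of those.

If $v\in S\setminus H$, then all six neighbors of $v$ in $K$ belong to $S$. Therefore $S$ is the union of a subset of $H$ and some components of $K-H$. This leaves at most $2^{49\gamma}$ candidates, and we check each of them in the input graph.
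\end{proof}

Maiti and Dey \cite{MD} decide the existence of a PNE in time $\Delta^{O(w)}n^{O(1)}$, given a tree decomposition of width $w$ of a graph of maximum degree $\Delta$. On planar graphs this gives $2^{O(\sqrt n\log n)}$. We remove the logarithm by making nodes of high degree expensive when choosing separators.

\begin{theorem}\label{thm:sqrt}
For every $T$, NTPNE($T$) is solvable in time $2^{O(\sqrt n)}$ on planar graphs with $n$ nodes.
\end{theorem}

\begin{proof}
We use the following separator theorem \cite{D,ADGM}. In a planar graph with non-negative node weights and node costs $\kappa$, one can find in polynomial time a set of total cost $O\big(\sqrt{\sum_v\kappa(v)^2}\big)$ whose removal leaves components with at most $2/3$ of the total weight each.

Give $v$ the cost $\kappa(v)=\log_2(2\deg v+2)$ and the weight $\kappa(v)^2$. As $\kappa(v)^2=O(\deg v+1)$, the total weight is $O(n)$. Apply the theorem, and recurse on the components with the same costs and weights. To each step of the recursion assign a bag, consisting of its separator and those of its ancestors. This is a tree decomposition. The bounds on the separator costs decrease geometrically with the depth, so every bag has cost $O(\sqrt n)$.

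Now run the usual dynamic program from the leaves to the root. A record stores, for each node of the bag, its value and its number of supporting neighbors among the nodes already forgotten. One more bit tells whether some forgotten node plays $1$. When a node is forgotten, each of its neighbors is in the bag or already forgotten, so its best response can be checked. At a join, records with equal values are combined by adding their counts and taking the disjunction of their bits. A bag $B$ has at most $2\prod_{v\in B}(2\deg v+2)=2^{O(\sqrt n)}$ records, and each step takes time polynomial in this number and in $n$.
\end{proof}

\section{More Hard Patterns}\label{sec:more}

Three classes of patterns remain. We state the results here and prove them in Appendix \ref{app}.

\subsection{Non-Flat Patterns}

When $T[0]=1$, every PNE is non-trivial. We construct a Zero Gadget from a few windows that $T$ must contain. After that, every short window of $T$ is available as a constraint.

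\begin{theorem}\label{thm:nonflat}
Every pattern with $T[0]=1$ that is neither monotone nor alternating is planar-hard.
\end{theorem}
The proof is in Appendix \ref{app:nonflat}.

\subsection{Patterns Beginning with $0,1,1$}

For these patterns we keep the degrees small enough that production spreads through any connected graph. The truth assignment is then encoded by the nodes that do not produce.

\begin{theorem}\label{thm:011}
Every non-monotone pattern that begins with $0,1,1$ is planar-hard.
\end{theorem}
The proof is in Appendix \ref{app:011}.

\subsection{Flat Patterns with Threshold Two to Five}

For threshold $t\ge2$ we represent a variable by a $t$-regular planar graph whose nodes all play the same value. Such graphs are available up to $t=5$, which matches Theorem \ref{thm:six}.

\begin{theorem}\label{thm:mid}
Every non-monotone pattern with threshold $2$, $3$, $4$ or $5$ is planar-hard.
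\end{theorem}
The proof is in Appendix \ref{app:mid}.

\subsection{Completing the Classification}

\begin{proof}\textit{(Theorems A and B)}
The upper bounds are in Section \ref{sec:alg}, and the problem is in NP because an assignment can be checked in polynomial time. Let $T$ be neither monotone nor alternating, with threshold $t\le5$. Then $T$ is planar-hard, by Theorem \ref{thm:nonflat} if $t=0$, by Theorem \ref{thm:sn} or \ref{thm:011} if $t=1$, and by Theorem \ref{thm:mid} otherwise. Planar graphs embed in every surface, which proves Theorem A. Since the reductions give $n=O(m)$, an algorithm running in time $2^{o(\sqrt n)}$ would solve planar 3SAT in time $2^{o(\sqrt m)}$, contrary to ETH.
\end{proof}

\begin{corollary}
Let $T$ be neither monotone nor alternating, with threshold at most $5$. On a minor-closed class of graphs, NTPNE($T$) is NP-complete if the class contains all planar graphs, and is solvable in polynomial time otherwise.
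\end{corollary}

\begin{proof}
The first part follows from Theorem A. A minor-closed class that excludes a planar graph has bounded treewidth \cite{RS}. On a decomposition of bounded width, the dynamic program of Theorem \ref{thm:sqrt} runs in polynomial time.
\end{proof}

\appendix
\section{Proofs of Section \ref{sec:more}}\label{app}

\subsection{Proof of Theorem \ref{thm:nonflat}}\label{app:nonflat}

Let $T$ be as in the theorem. Since $T[0]=1$ and $T$ is not monotone, $T$ contains a run of $0$'s with a $1$ on either side. Fix $e\ge1$ with $T[e]=0$ and $T[e+1]=1$. We start with Shift Gadgets, extending the use of pendant nodes in \cite{GN}.

\begin{lemma}\label{lem:shift}
An $(\alpha,0)$-Shift Gadget exists for every $\alpha$. If $T[1]=1$, an $(\alpha,\beta)$-Shift Gadget exists for all $\alpha,\beta$. If $T$ begins with $1,0,1$, one exists for every $\alpha$ and every even $\beta$.
\end{lemma}

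\begin{proof}
If $T[1]=0$, a leaf plays the opposite of its neighbor, and gives the shift $(1,0)$. If $T[1]=1$, leaves always play $1$, so a neighbor of the terminal $v$ that has $i$ leaves of its own plays $T[i+v]$. Choosing $i$ at the start of a window $1,0$ or $0,1$ gives the shifts $(1,0)$ and $(0,1)$.

Suppose that $T$ begins with $1,0,1$, and take a cycle $v,a,b,c$. In a state, $a=c=T[v+b]$. So $b$ has zero or two supporting neighbors and plays $1$, whence $a=c=T[v+1]=v$. This is a state for either value of $v$, and it gives the shift $(0,2)$. The lemma follows by adding shifts.
\end{proof}

In particular, an $(e,0)$-node exists and is free. The triangle in the next proof adapts the triangles with pendant nodes used in \cite{G,KS}.

\begin{lemma}
There is a Zero Gadget.
\end{lemma}

\begin{proof}
\textbf{Case 1:} $T[j]=T[j+1]=1$ for some $j$. Let $q$ be the least index with $T[q]=1$ and $T[q+1]=0$. Either $q=0$ or $T[1]=1$, so $(j,q)$-nodes exist by Lemma \ref{lem:shift}. Take a path $v,a,b$, where $v$ is the terminal, $a$ is an $(e-1,0)$-node and $b$ is a $(j,q)$-node. Since $T[j+a]=1$ for both values of $a$, we must have $b=1$. This requires $T[q+a]=1$, so $a=0$. That in turn requires $T[e+v]=0$, so $v=0$. Conversely, $(v,a,b)=(0,0,1)$ extends to a state.

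\textbf{Case 2:} $T$ has no window $1,1$. As it is not alternating, it has a window $0,0$, and it alternates up to the first one. So there is a window $1,0,0$ starting at an even index $q$, and either $q=0$ or $T$ begins with $1,0,1$. By Lemma \ref{lem:shift}, $(e,q)$-nodes exist. Take a triangle $a,b,c$ of them, and make $a$ adjacent to $v$. If $b=1$, then $T[q+a+c]=1$, so $a=c=0$. But then $c$ plays $0$ with $e+1$ supporting neighbors, a contradiction. Hence $b=0$, and by symmetry $c=0$. Now $b=0$ requires $T[e+a]=0$, so $a=0$. This requires $T[e+v]=0$, so $v=0$. Conversely, $v=a=b=c=0$ extends to a state.

In both cases the only neighbor of $v$ plays $0$.
\end{proof}

The Test Gadgets (\ref{eq:test}) are now available for every $\alpha$. Thus each window with $k+1\le4$ entries gives a constraint on $k$ terminals: their sum must be the position of a $0$ in the window, counting positions from zero. Write $\ONE(x,y,z)$ for the constraint $x+y+z=1$.

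\begin{lemma}\label{lem:one}
The relations $x=1$, $x\ne y$ and $\ONE(x,y,z)$ are enforced by gadgets.
\end{lemma}

\begin{proof}
We combine gadgets by Lemma \ref{lem:comp}. A window $1,0$ gives $x=1$. Consider a run of $0$'s with a $1$ on either side. If it has length one, the window $1,0,1$ gives $x\ne y$. Otherwise its two ends provide the windows $1,0,0$ and $0,0,1$. These give $x\vee y$ and $\NAND(x,y)$, and together $x\ne y$.

If $T$ has a window $0,0$, then it has a window $1,0,0$. This gives $x\vee y$, and by negating both arguments we get $\NAND$. The same window, extended by its next entry, gives a ternary constraint that rejects sum $0$ and accepts sum $1$. Surrounding it by a triangle of three $\NAND$ constraints gives $\ONE$.

Otherwise every $0$ of $T$ has a $1$ on both sides. As $T$ is not alternating, it has a maximal run of at least two $1$'s, and this run is adjacent to a $0$. So $T$ has a window $1,0,1,1$ or $1,1,0,1$. The first gives $\ONE$. The second gives $x+y+z=2$, which becomes $\ONE$ after negating all three arguments.
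\end{proof}

\begin{proof}\textit{(Theorem \ref{thm:nonflat})}
In the system of Lemma \ref{lem:sum}, replace each equation $x=y+z$ by $x\ne x'$ and $\ONE(x',y,z)$, with a new variable $x'$. Add the constraint $p=1$. By Lemmas \ref{lem:comp} and \ref{lem:one}, we obtain a planar graph of linear size and bounded degree that has a PNE iff the formula is satisfiable. Every PNE is non-trivial, because $T[0]=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:011}}\label{app:011}

Let $u$ be the least positive index with $T[u]=0$. It exists because $T$ is not monotone, and $u\ge3$.

\begin{lemma}\label{lem:spread}
In an NTPNE of a connected graph of maximum degree at most $u$, every node that plays $0$ has degree $u$, and all its neighbors play $1$.
\end{lemma}

\begin{proof}
A node that plays $0$ has either $0$ or $u$ supporting neighbors. Let $D$ be the set of nodes of the first kind. A neighbor of a node in $D$ plays $0$ and has at most $u-1$ supporting neighbors, so it also lies in $D$. By connectivity and non-triviality, $D$ is empty.
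\end{proof}

\begin{proof}\textit{(Theorem \ref{thm:011})}
We use the edges and triangles of the classical reduction from 3SAT to vertex cover \cite{GJ}. A similar encoding of a variable by an edge appears in \cite[Theorem 5]{MD}. As before, a Link is a new node with two prescribed neighbors.

For a variable $x$ with $d$ occurrences, numbered in their cyclic order, take edges $x_i\bar x_i$ for $i\in\mathbb{Z}_d$, and put a Link between $\bar x_i$ and $x_{i+1}$. For each clause take a triangle, with one corner for each literal. Put a Link from the corner for the $i$th occurrence of $x$ to $\bar x_i$ if the occurrence is positive, and to $x_i$ if it is negative. Call the pairs $\{x_i,\bar x_i\}$ and the clause triangles \emph{blocks}. Block nodes have degree at most $3$ so far. Raise their degree to exactly $u$ by attaching pendant paths of two new nodes each. The graph is planar and connected, and has $O(m)$ nodes and maximum degree $u$.

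Consider an NTPNE. By Lemma \ref{lem:spread}, all nodes outside the blocks play $1$, and at most one node of each block plays $0$. If a whole block played $1$, its nodes would have $u$ supporting neighbors. So each block has exactly one $0$. Moreover, the two neighbors of a Link cannot both play $0$, since $T[0]=0$. Hence $\bar x_i=0$ implies $x_{i+1}=1$ and $\bar x_{i+1}=0$, and all pairs of a variable agree. Declare $x$ true if the nodes $x_i$ play $0$. In each triangle, the corner that plays $0$ is linked to a node that plays $1$, which means that its literal is true.

Conversely, take a satisfying assignment. Assign $0$ to all $x_i$ when $x$ is true, to all $\bar x_i$ when $x$ is false, and to one corner with a true literal in each triangle. Assign $1$ elsewhere. Nodes playing $0$ have $u$ supporting neighbors, the other block nodes have $u-1$, and all remaining nodes have one or two. This is an NTPNE.
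\end{proof}

\subsection{Proof of Theorem \ref{thm:mid}}\label{app:mid}

Let $t\in\{2,3,4,5\}$ be the threshold, and let $u$ be the least index above $t$ with $T[u]=0$. We use only the entries
\[T[0]=\dots=T[t-1]=0,\qquad T[t]=\dots=T[u-1]=1,\qquad T[u]=0.\]
In the system of Lemma \ref{lem:sum}, replace each equation $x=y+z$ by the equivalent constraints
\[\NAND(y,z),\qquad y\le x,\qquad z\le x,\qquad x\le y+z.\]
The new system $\Psi$ is planar, since the three binary constraints can be drawn around the ternary one. Each constraint is a $\NAND$ or has the form $x\le Y$, where $Y$ is a variable or a sum of two. In any assignment that satisfies all the $\NAND$ constraints, every such $Y$ is $0$ or $1$.

\medskip\noindent
\textit{Ring Gadget.} For $t=2,3,4,5$, let $P$ be the triangle, tetrahedron, octahedron or icosahedron respectively. This is a $t$-regular planar graph. Choose a face $abc$, delete the edge $ab$, and draw the result with $a,b,c$ on the outer face.\footnote{Such pieces are a familiar device for building regular planar graphs; see, e.g., \cite{A}.} Arrange $r\ge2$ copies in a circle, with the nodes $c_i$ facing outwards, and add the edges $b_ia_{i+1}$ for $i\in\mathbb{Z}_r$. This \emph{Ring} is connected, planar and $t$-regular. Its \emph{ports} are the nodes $c_i$, which are pairwise non-adjacent and lie on the outer face.

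Replace each variable of $\Psi$ by a Ring, with $r$ a sufficiently large constant. A \emph{Reader} of a linear form $\sum_i\lambda_ix_i$ is a new node adjacent to $\lambda_i$ consecutive ports of the Ring of each $x_i$. Each port serves at most one Reader, and ports are allotted in the cyclic order of the constraints around the variable. A Ring is \emph{uniform} if all its nodes play the same value, which is then the value of its variable.

\begin{lemma}\label{lem:ring}
Let $t\ge3$. Suppose that each port of a Ring has at most one neighbor outside the Ring, and that its other nodes have none. Then the Ring is uniform in every PNE.
\end{lemma}

\begin{proof}
The graph $P$ is $3$-connected, so it stays connected after deleting the node $c$ and the edge $ab$. Hence the non-ports of the Ring induce a connected graph. A non-port has degree $t$, so if it plays $1$, all its neighbors do. Thus one non-port playing $1$ makes the whole Ring play $1$. If all non-ports play $0$, each port has at most one supporting neighbor and plays $0$.
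\end{proof}

For $t=2$ the Ring is a cycle, and a path of producers might leave it through a Reader. The next gadget prevents this.

\medskip\noindent
\textit{Guard Gadget} (for $t=2$ only). For each edge between a Reader $v$ and a port $c$, add a \emph{Guard} $g$ adjacent to both, and put $u-2$ Links between $g$ and $v$. All of this can be drawn alongside the edge $vc$.

\begin{lemma}\label{lem:guard}
Let $t=2$, and consider a graph consisting of Rings, Readers and their Guard Gadgets. In every PNE, all nodes outside the Rings play $0$, and all Rings are uniform.
\end{lemma}

\begin{proof}
A node of degree two now plays $1$ iff both its neighbors do. Suppose that a Reader $v$ plays $1$. Let $c$ be any of its ports, and let $g$ be the corresponding Guard.

Assume that $g=1$. Then its Links play $1$, so $g$ has $u-1+c$ supporting neighbors, and therefore $c=0$. The two Ring neighbors of $c$ have degree two, so they play $0$ as well. Thus $c$ plays $0$ with exactly two supporting neighbors, $v$ and $g$, contradicting $T[2]=1$.

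So $g=0$, and its Links play $0$. Now $g$ has $1+c$ supporting neighbors, which forces $c=0$. This holds for every port of $v$, so $v$ has no supporting neighbor, contradicting $T[0]=0$.

Hence all Readers play $0$. Then so do all Links, and so do all Guards, each having at most one supporting neighbor. A Ring node therefore plays $1$ only if both its Ring neighbors do, and the Rings are uniform.
\end{proof}

\begin{proof}\textit{(Theorem \ref{thm:mid})}
We realize the constraints of $\Psi$ in one of two ways.

\textbf{Case 1:} $t=2$ or $u=t+1$. Replace $\NAND(y,z)$ by a Reader of $y+(t-1)z$, and replace $x\le Y$ by a Reader of $(u-1)x+Y$. If $t=2$, add the Guard Gadgets.

In every PNE the Rings are uniform and all other nodes play $0$. For $t=2$ this is Lemma \ref{lem:guard}. For $t\ge3$ the Rings are uniform by Lemma \ref{lem:ring}. A Reader playing $1$ would need a port that plays $1$, and that port would have $t+1=u$ supporting neighbors, which is impossible.

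Conversely, if the Rings are uniform and all other nodes play $0$, then every node other than a Reader plays its best response. A Reader does so iff $T$ vanishes at the value of its form. The form $y+(t-1)z$ equals $t$ when $y=z=1$, and is below $t$ otherwise. So the Readers of the first kind impose exactly the $\NAND$ constraints. Given these, $Y\in\{0,1\}$. The form $(u-1)x+Y$ then equals $u-1$ when $(x,Y)=(1,0)$, and lies in $\{0,1,u\}$ otherwise. So the Readers of the second kind impose exactly $x\le Y$.

\textbf{Case 2:} $t\ge3$ and $u\ge t+2$. Replace each constraint by two adjacent Readers $v$ and $w$, of forms $A$ and $B$ respectively:
\[
\begin{array}{lll}
\text{for }\NAND(y,z):\quad & A=(t-1)y, & B=(u-1)z;\\[2pt]
\text{for }x\le Y: & A=(t-1)x+Y,\quad & B=(u-1)x.
\end{array}
\]
In the second line, $v$ and $w$ use neighboring intervals of ports of $x$, so the graph is planar. By Lemma \ref{lem:ring}, the Rings are uniform in every PNE. Conversely, the nodes of a uniform Ring play their best responses whatever the Readers do, because $T[0]=T[1]=0$ and $T[t]=T[t+1]=1$. Thus an assignment to the variables extends to a PNE iff, for each constraint, the equations
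\[v=T[A+w],\qquad w=T[B+v]\]
have a solution. If $A\in\{0,t\}$ or $B=0$, one right-hand side is constant, so a solution exists. If $A=t-1$ and $B=u-1$, the equations say that $v=w$ and $w=1-v$, so there is none. For a $\NAND$ constraint, the latter happens when $y=z=1$ and the former otherwise. Given the $\NAND$ constraints, $Y\in\{0,1\}$. So for $x\le Y$ the latter happens when $(x,Y)=(1,0)$ and the former otherwise. Finally, if all Rings play $0$, each Reader has at most one supporting neighbor and plays $0$.

In both cases, the Ring values of the PNEs are exactly the solutions of $\Psi$, and a PNE is non-trivial iff some Ring plays $1$. By Lemma \ref{lem:sum}, an NTPNE exists iff the formula is satisfiable. The graph is planar, with $O(m)$ nodes and bounded degree.
\end{proof}

\begin{thebibliography}{17}

\bibitem{A}
Akhoondian Amiri, S.: On fine-grained exact computation in regular graphs. arXiv:2008.09008 (2020)

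\bibitem{ADGM}
Aleksandrov, L., Djidjev, H., Guo, H., Maheshwari, A.: Partitioning planar graphs with costs and weights. ACM Journal of Experimental Algorithmics \textbf{11}, Article 1.5 (2007)

\bibitem{BK}
Bramoull\'e, Y., Kranton, R.: Public goods in networks. Journal of Economic Theory \textbf{135}(1), 478--494 (2007)

\bibitem{D}
Djidjev, H.: Partitioning planar graphs with vertex costs: algorithms and applications. Algorithmica \textbf{28}, 51--75 (2000)

\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability. W.H. Freeman (1979)

\bibitem{G}
Gilboa, M.: A characterization of complexity in public goods games. In: ICALP 2024. arXiv:2301.11580

\bibitem{GN}
Gilboa, M., Nisan, N.: Complexity of public goods games on graphs. In: SAGT 2022. arXiv:2207.04238

\bibitem{GK}
Golovach, P., Kratochv\'il, J.: Generalized domination in degenerate graphs: a complete dichotomy of computational complexity. In: TAMC 2008

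\bibitem{IPZ}
Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences \textbf{63}(4), 512--530 (2001)

\bibitem{KS}
Klimm, M., Stahlberg, M.J.: Complexity of equilibria in binary public goods games on undirected graphs. In: EC 2023. arXiv:2301.11849

\bibitem{L}
Lichtenstein, D.: Planar formulae and their uses. SIAM Journal on Computing \textbf{11}(2), 329--343 (1982)

\bibitem{MD}
Maiti, A., Dey, P.: On parameterized complexity of binary networked public goods game. In: AAMAS 2022. arXiv:2012.01880

\bibitem{MT}
Mohar, B., Thomassen, C.: Graphs on Surfaces. Johns Hopkins University Press (2001)

\bibitem{PP}
Papadimitriou, C., Peng, B.: Public goods games in directed networks. Games and Economic Behavior \textbf{139}, 161--179 (2023)

\bibitem{RS}
Robertson, N., Seymour, P.D.: Graph minors. V. Excluding a planar graph. Journal of Combinatorial Theory, Series B \textbf{41}(1), 92--114 (1986)

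\bibitem{Telle}
Telle, J.A.: Complexity of domination-type problems in graphs. Nordic Journal of Computing \textbf{1}(1), 157--171 (1994)

\bibitem{YW}
Yang, Y., Wang, J.: A refined study of the complexity of binary networked public goods games. arXiv:2012.02916 (2020)

\end{thebibliography}
\end{document}
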